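\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{Rare Signal Errors and the Limits of Antipersistence in a Competing Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ agents playing the Minority Game with $s$ random strategies each, every strategy reading one of $D$ signals from its own channel. For $s=D=2$, Lee and Wong found that occasional mismatches of the channels lead to only four attractors, and attributed this robustness to antipersistence. We prove that the robustness is not general. For the linear payoff and $N\to\infty$ at fixed $D/N$, random errors of any positive rate, with all mismatches possible, move the boundary of the stable phase from its error-free value $\alpha_c(s)$ to $\alpha_c(s)/s$. For two channels it jumps from $0.3374$ to $0.1687$, and we also locate it when only some mismatches are possible. For the step payoff, with fixed $s\ge3$ and $D\ge2$, isolated errors can reach infinitely many attractors. For the step payoff with $s=2$ and $D\ge C\log N$, unrestricted sequences of errors can separate the channels without bound. All results hold with probability tending to one as $N\to\infty$.
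\end{abstract}

\maketitle

\section{Introduction}

The Minority Game (MG)~\cite{CZ} is the standard statistical mechanical model of a population competing for a limited resource. Its best known feature is a phase transition in the ratio $\alpha=D/N$ of the number of signals to the number of agents. Below a critical value the population is {\it antipersistent}: its later responses to a signal cancel its earlier ones, and no signal predicts the outcome~\cite{CM}. The replica method places this value at $0.3374$ for two strategies per agent~\cite{CMZ,MCZ}.

Real signals contain errors. Lee and Wong~\cite{LW} modelled them by feeding the two strategies of each agent from two channels which occasionally disagree. For two signals, their simulations and large-$N$ analysis gave only four attractors. They proposed that antipersistence protects competing populations against noise in general, and suggested studying more channels.

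In this paper we find the limits of this protection. For the linear payoff we show that stability is governed by the dimension of the space spanned by the possible signal vectors. This dimension depends on which errors can occur, and not on how often they do. Arbitrarily rare errors can therefore destroy half of the stable phase, and more than half if there are more channels. For the step payoff of Ref.~\cite{LW}, we show that adding a third channel, or sufficiently many signals, removes the confinement to finitely many attractors.

The view of the transition as the solvability of linear equations in bounded variables goes back to Ref.~\cite{CMZh}. Our static problem for two channels with all errors allowed is, up to one equation, that of the two-asset MG. Bianconi {\it et al.}~\cite{BDFM} obtained the phase diagram of that game by replica and generating functional methods. Here there is only one asset, and the extra equations are created by errors of arbitrarily small rate. A different transition, driven by errors of finite rate in the communication between agents, was studied in Ref.~\cite{CJH}.

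\section{The Minority Game with Errors}

There are $N$ agents ($N$ odd), $s\ge2$ channels and $D$ signals. Agent $i$ holds one strategy $\xi_{ia}\in\{\pm1\}^D$ for each channel $a$. All entries $\xi_{ia}^\mu$ are independent fair signs. The state is a point $k=(k_1,\dots,k_s)$ of the {\it payoff space} $\mathbb{Z}^{sD}$~\cite{WLG,LW}, starting at $0$. The cumulative payoff of a strategy is $\Omega_{ia}=\xi_{ia}\cdot k_a$.

Each agent uses its strategy of highest payoff. It breaks ties by its own ranking of the channels, drawn uniformly at the start. Put $\pi_{ia}=1$ if agent $i$ uses channel $a$ and $\pi_{ia}=0$ otherwise, and let
\begin{equation}
g(\pi)=(g_1,\dots,g_s),\qquad g_a=\sum_i\pi_{ia}\xi_{ia}.
\end{equation}

At each step the channels show a signal vector $\bm\mu=(\mu_1,\dots,\mu_s)$. It is {\it matched} if its entries are equal, and is an {\it error} otherwise. Let $v(\bm\mu)\in\R^{sD}$ have ones in the positions $(a,\mu_a)$ and zeros elsewhere. The sum of the decisions is $A=g\cdot v(\bm\mu)$, and
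\begin{equation}
k(t+1)=k(t)-\varphi(A)\,v(\bm\mu).
\end{equation}
The {\it step payoff} $\varphi(A)=\sgn A$ is used in Ref.~\cite{LW}. The {\it linear payoff} $\varphi(A)=A$ is the usual one in the theory of the transition.

Matched signals conserve the {\it separation} $(k_a-k_1)_{a\ge2}$. An {\it attractor} is a finite set of states which is closed under matched signals, and in which matched signals lead from every state to every other. The attractor containing $0$ is {\it accessible}. So is any attractor reached from an accessible one by a single error followed by matched signals.

For the study of stability, the signal vectors are drawn independently from a law under which every matched vector has positive probability. Let $V$ be the span of the possible $v(\bm\mu)$, and let $n=\dim V$. We treat three types of law:
\begin{enumerate}
\item[(i)] any $s$, with no errors;
\item[(ii)] any $s$, with every error possible;
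\item[(iii)] $s=2$, with an arbitrary set of possible errors.
\end{enumerate}
Join two signals if they can be shown at the same step, and call the connected components {\it classes}. For each type, $y\in V$ if and only if, on every class, the sum of the entries of $y_a$ is the same for all $a$. With $J$ classes,
\begin{equation}\label{rank}
n=sD-(s-1)J .
\end{equation}

We call the system {\it stable} if $\sup_t\E e^{\lambda|k(t)|}<\infty$ for some $\lambda>0$, the average being over the signals. Since $-k_a^\mu$ is the accumulated response to signal $\mu$ on channel $a$, stability is the cumulative form of antipersistence.

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants. ``With high probability'' (w.h.p.) refers to the strategies and rankings as $N\to\infty$.

\section{Main Results}

The findings of Ref.~\cite{LW} raise two questions.
\begin{enumerate}
\item Does a stable population remain stable if the errors are rare enough?
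\item Does antipersistence keep the number of attractors finite?
\end{enumerate}

Let $\Delta$ be the simplex of probability vectors in $\R^s$, and let $z$ be a standard Gaussian vector in $\R^s$. Define
\begin{equation}\label{ac}
\alpha_c(s)=\sup_{\pi:\R^s\to\Delta}\frac{[\E\, z\cdot\pi(z)]^2}{\E|\pi(z)|^2}.
\end{equation}
For $s=2$ the maximizer is a clipped linear function of $z_1-z_2$. It gives $\alpha_c={\rm erf}(x/\sqrt2)$, where $x(2-\alpha_c)=\sqrt{2/\pi}\,e^{-x^2/2}$. This is the familiar value $0.3374\ldots$

\begin{theorem}\label{main}
Take the linear payoff, fix $s$, and let $N\to\infty$ with laws of type (i), (ii) or (iii) such that $n/N\to\beta\in(0,\infty)$. The following hold w.h.p., simultaneously for all laws with the given span $V$.

(a) If $\beta<\alpha_c(s)$, the system is stable. Almost surely, the long-run average of $A$ over the occurrences of each possible $\bm\mu$ is zero.

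(b) If $\beta>\alpha_c(s)$, then almost surely $k(t)/t$ has a nonzero limit, and these averages equal $g^*\cdot v(\bm\mu)$ for some $g^*\in V$ with $|g^*|\ge cN$. Here $c$ depends only on $s$ and $\beta$.
\end{theorem}

For two channels the boundary is thus $(2D-J)/N=0.3374\ldots$, whatever the rates of the errors. The next statement answers the first question.

\begin{corollary}\label{window}
Take the linear payoff and let $D/N\to\alpha>0$. At each step, let the channels show one common uniform signal with probability $1-\epsilon$, and independent uniform signals with probability $\epsilon$. The following hold w.h.p.

(a) If $\alpha<\alpha_c(s)/s$, the system is stable for every $\epsilon$.

(b) If $\alpha_c(s)/s<\alpha<\alpha_c(s)$, it is stable for $\epsilon=0$, but for every $\epsilon>0$ the separation almost surely grows linearly in time. In that case the mean square of $g^*\cdot v$ over independent uniform signals is at least $cN$. If also $s=2$, at least $cN$ agents eventually use only one strategy. The constant $c$ does not depend on $\epsilon$.
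\end{corollary}

Choosing the largest coordinate of $z$ in Eq.~(\ref{ac}) shows that $\alpha_c(s)\to\infty$ with $s$. On the other hand, if $\bar z$ is the mean of the coordinates, then $\E\,z\cdot\pi\le\E\sum_a(z_a-\bar z)_+\pi_a$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{acbound}
\alpha_c(s)\le(s-1)/2 .
\end{equation}
Hence additional strategies enlarge the error-free stable phase without limit, while with these errors it never extends to $\alpha=1/2$.

The second question concerns the step payoff.

\begin{theorem}\label{three}
Take the step payoff and fix $s\ge3$ and $D\ge2$. With probability at least $1-Ce^{-cN}$, where $c,C$ depend on $s,D$, infinitely many attractors are accessible. For $s=3$ and $D=2$, infinitely many of them are perfectly antipersistent: within each, the winning side for either signal alternates strictly.
\end{theorem}

\begin{theorem}\label{two}
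Take the step payoff and $s=2$. There is an absolute constant $C$ such that, if $D\ge C\log N$, then w.h.p.\ the separation is unbounded on the states reachable from $0$ by arbitrary sequences of signal vectors.
\end{theorem}

Theorem~\ref{three} lets the system relax completely between errors. Theorem~\ref{two} does not, although each of its sequences has positive probability under any law of type (ii).

\section{Phase Space Analysis}

Let $\mathcal D_\eta$ be the set of $\pi\in\Delta^N$ with all $\pi_{ia}\ge\eta$. Let $P_V$ be the orthogonal projection on $V$. The average responses available to the population form the polytope
\[
Z=\{P_V\,g(\pi):\pi\in\mathcal D_0\}.
\]
For $y\in V$ its support function is
\[
\Phi(y)=\max_{g\in Z}g\cdot y=\sum_i\max_a\xi_{ia}\cdot y_a .
\]
We first show that the position of the origin relative to $Z$ decides the dynamics, and then determine this position.

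\subsection{The dynamics}

The matrix $M=\E\,vv^{T}$ is positive definite on $V$. Let $g^*$ minimize the predictability $g\cdot Mg$ over $Z$. That the agents minimize this quantity is the principle of Ref.~\cite{CMZ}. The quadratic estimate below is of the kind introduced by Blackwell~\cite{Bl}.

\begin{lemma}\label{dyn}
For the linear payoff, almost surely $k(t)/t\to-Mg^*$, and the average of $A$ over the occurrences of a possible $\bm\mu$ tends to $g^*\cdot v(\bm\mu)$. If $\Phi>0$ on $V\setminus\{0\}$, then $g^*=0$ and the system is stable.
\end{lemma}

\begin{proof}
Put $g(t)=P_Vg(\pi(t))$ and $\|y\|^2=y\cdot M^{-1}y$. The state stays in $V$, and its increments are bounded, with conditional mean $-Mg(t)$. The agents' rule says that $k(t)\cdot g(t)=\Phi(k(t))$.

Let $w(t)=k(t)+tMg^*$. The conditional mean increment of $\|w(t)\|^2$ is at most
\[
C-2k(t)\cdot(g(t)-g^*)-2t\,g^*\cdot M(g(t)-g^*)\le C,
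\]
by the optimality of $g(t)$ and of $g^*$. Thus $\E\|w(t)\|^2\le Ct$. The Borel--Cantelli lemma gives $w(t)/t\to0$ along the squares, and bounded increments extend this to all $t$.

The process $k(t)+M\sum_{t'<t}g(t')$ is a martingale with bounded increments, so the time average of $g(t)$ tends to $g^*$. The claim about $A$ follows from the martingale with increments $[\bm 1_{\bm\mu(t)=\bm\mu}-\Prob(\bm\mu)]\,g(t)\cdot v(\bm\mu)$.

If $\Phi>0$ on $V\setminus\{0\}$, then $0\in Z$ and $\Phi(y)\ge\delta\|y\|$ for some $\delta>0$. The drift of $\|k\|^2$ is at most $C-2\delta\|k\|$. By concavity of the square root, the drift of $\|k\|$ is at most $-\delta/2$ outside a ball. For small $\lambda$ it follows that
$\E e^{\lambda\|k(t+1)\|}\le(1-\lambda\delta/4)\,\E e^{\lambda\|k(t)\|}+C$, which gives stability.
\end{proof}

\subsection{The distance from the origin}

For a subspace $W$ put $F_\eta(W)=\min_{\pi\in\mathcal D_\eta}|P_Wg(\pi)|$. Note that $D\le n=O(N)$. Error terms in this subsection are meant in probability.

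\begin{lemma}\label{dist}
If $\beta>\alpha_c(s)$, then $F_0(V)\ge cN$ w.h.p. If $\beta<\alpha_c(s)$, then $F_\eta(V)=o(N)$ for some fixed $\eta>0$.
\end{lemma}

\begin{proof}
{\it Step 1: small blocks.} Fix a large integer $L$ and consider the classes with more than $2L$ signals. Cutting them into classes of sizes between $L$ and $2L$ gives a subspace $V^-\subset V$. Dropping their constraints gives $V^+\supset V$. Both dimensions are within $sD/L$ of $n$, and $F_\eta$ increases with the subspace.

It therefore suffices to treat $W=V^-$ in the first case and $W=V^+$ in the second. For large $L$, the ratio $\beta'=\dim W/N$ stays on the same side of $\alpha_c$ as $\beta$, and bounded away from it. The space $W$ is invariant under permutations of the channels. It is an orthogonal sum of blocks supported on disjoint sets of at most $2L$ signals.

{\it Step 2: the optimal rule.} The functional $\E\,z\cdot\pi-\sqrt{\alpha_c}\,(\E|\pi|^2)^{1/2}$ is concave and continuous on a weakly compact convex subset of $L^2$, so it attains its supremum $0$. Averaging over permutations gives a maximizer $\pi^*$ which treats the channels symmetrically. With $\rho^2=\E|\pi^*|^2$, its value and the first-order condition give
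\begin{equation}\label{kkt}
\E\,z\cdot\pi^*=\sqrt{\alpha_c}\,\rho,\quad
\E\max_a\Big(z_a-\frac{\sqrt{\alpha_c}}{\rho}\pi^*_a\Big)=0 .
\end{equation}

{\it Step 3: Gaussian strategies.} Let the $\xi_{ia}^\mu$ be standard Gaussian for now. We use Gordon's inequality~\cite{Go} in the following form. Suppose that two continuous centred Gaussian processes on a product of compact sets satisfy $\E X_{uw}X_{u'w'}\ge\E Y_{uw}Y_{u'w'}$, with equality when $u=u'$. Then $\min_u\max_wX$ stochastically dominates $\min_u\max_wY$. Its two-sided use follows Ref.~\cite{TOH}, and versions with several blocks appear in Refs.~\cite{DL,ABG}.

Write $\pi_a=(\pi_{ia})_i\in\R^N$. For $\pi\in\mathcal D_\eta$ and $y$ in the unit ball of $W$, let
\begin{align*}
X&=y\cdot g(\pi)+\sum_a\gamma_a|\pi_a||y_a|,\\
Y&=\sum_a\big(|y_a|\,z_a\cdot\pi_a+|\pi_a|\,h_a\cdot y_a\big),
\end{align*}
where $\gamma_a\in\R$, $z_a\in\R^N$ and $h_a\in\R^D$ are independent standard Gaussians. The difference of the covariances is
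\[
\sum_a(|\pi_a||\pi_a'|-\pi_a\cdot\pi_a')(|y_a||y_a'|-y_a\cdot y_a')\ge0 .
\]
It vanishes if $\pi=\pi'$ or $y=y'$, so either variable may be the one minimized. The terms containing $\gamma_a$ are $O(\sqrt N)$.

By symmetry, each channel carries $1/s$ of the trace of $P_W$. Hence the quadratic forms $|(P_Wh)_a|^2$ and $h_a\cdot(P_Wh)_a$ have mean $\beta'N/s$, and their variances are $O(N)$. Below, $z^{(i)}$ denotes $(z_{ia})_a\in\R^s$.

Suppose $\beta'>\alpha_c$, and choose $y=P_Wh/|P_Wh|$. Uniformly in $\pi$,
\[
\sqrt s\,Y=\sum_a\Big(z_a\cdot\pi_a+\sqrt{\beta'N/s}\,|\pi_a|\Big)+o(N).
\]
Let $p_{ia}=\pi^*_a(-z^{(i)})$, so that $|p_a|=(\rho+o(1))\sqrt{N/s}$. We have $|\pi_a|\ge\pi_a\cdot p_a/|p_a|$ and $\sum_a|\pi_a|\ge\sqrt N$. Therefore
\begin{align*}
\sqrt s\,Y\ge{}&\sum_i\min_a\Big(z_{ia}+\frac{\sqrt{\alpha_c}}{\rho}p_{ia}\Big)\\
&+(\sqrt{\beta'}-\sqrt{\alpha_c})N/\sqrt s-o(N).
\end{align*}
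The first sum is $o(N)$ by Eq.~(\ref{kkt}) and the law of large numbers. Since $F_0(W)=\min_\pi\max_yy\cdot g(\pi)$, we obtain $F_0(W)\ge cN$ w.h.p.

Suppose $\beta'<\alpha_c$. By Eq.~(\ref{kkt}), for a small fixed $\eta>0$ the rule $\pi^\eta_a=\eta+(1-s\eta)\pi^*_a$ satisfies $\E\,z\cdot\pi^\eta\ge\sqrt{\beta'}\rho_\eta$, where $\rho_\eta^2=\E|\pi^\eta|^2$. Choose $\pi_{ia}=\pi_a^\eta(z^{(i)})$. For $y\in W$ we have $h\cdot y\ge-\sum_a|(P_Wh)_a||y_a|$. Hence, uniformly in $y$,
\[
Y\ge\frac Ns\big(\E\,z\cdot\pi^\eta-\sqrt{\beta'}\rho_\eta\big)\sum_a|y_a|-o(N)\ge-o(N).
\]
The minimax theorem and the symmetry of the ball give $-F_\eta(W)=\min_y\max_\pi y\cdot g(\pi)$. Thus $F_\eta(W)=o(N)$.

{\it Step 4: binary strategies.} We use Lindeberg's replacement method, as in Refs.~\cite{KM,OT}. Let $\Pi$ be a $\delta$-net of $\mathcal D_\eta$ in the maximum norm, with $|\Pi|\le(C/\delta)^{sN}$. Put $r(\pi)=P_Wg(\pi)/\sqrt N$ and
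\[
S=-\frac1{\lambda N}\log\sum_{\pi\in\Pi}e^{-\lambda|r(\pi)|^2}.
\]
For binary or Gaussian entries, the strategy matrices have norm $O(\sqrt N)$ w.h.p. Then
\[
|S-F_\eta(W)^2/N^2|\le C\delta+s\lambda^{-1}\log(C/\delta),
\]
which is arbitrarily small for suitable fixed $\delta$ and $\lambda$. It remains to compare $\E\psi(S)$ in the two ensembles, for $\psi$ with three bounded derivatives.

One entry $x=\xi_{ia}^\mu$ affects only the component $r_B$ of $r$ in the block $B$ containing $\mu$. The first three derivatives of $|r|^2$ in $x$ are bounded by $2|r_B|/\sqrt N$, $2/N$ and $0$. Consequently
\[
|\partial_x^3\psi(S)|\le CN^{-5/2}\big(1+\langle|r_B|^3\rangle\big),
\]
where $\langle\cdot\rangle$ is the average over $\Pi$ with weights $e^{-\lambda|r|^2}$.

Let $\langle\cdot\rangle_0$ omit the factor $e^{-\lambda|r_B|^2}$ from the weights. This factor decreases with $|r_B|$, so $\langle|r_B|^3\rangle\le\langle|r_B|^3\rangle_0$. The weights in $\langle\cdot\rangle_0$ do not involve the entries of block $B$. For fixed $\pi$, the vector $r_B$ is a projection of at most $2Ls$ normalized sums of independent entries. Thus $\sup_{|x|\le x_0}\langle|r_B|^3\rangle$ has mean at most $C(1+x_0^3)$, for any mixture of binary and Gaussian entries.

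The first two moments of the two laws agree. By Taylor's formula, replacing one entry changes $\E\psi(S)$ by $O(N^{-5/2})$. There are $O(N^2)$ entries, so the total change tends to zero.
\end{proof}

\subsection{The phase boundary}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (b) follows from Lemmas~\ref{dyn} and~\ref{dist}, because $|g^*|\ge F_0(V)$.

For (a), take $\pi\in\mathcal D_\eta$ with $|P_Vg(\pi)|=o(N)$. Every agent puts weight at least $\eta$ on its worst strategy. Hence, for $y\in V$,
\begin{equation}\label{slack}
\Phi(y)\ge\eta\sum_i\max_{a,b}(\xi_{ia}\cdot y_a-\xi_{ib}\cdot y_b)-o(N)|y| .
\end{equation}
We use a theorem of Litvak {\it et al.}~\cite{LPRTV}. Let $\Gamma$ be an $m\times d$ matrix with independent entries from a fixed bounded, symmetric, nondegenerate law, and let $m\ge(1+\delta)d$ with $\delta>0$ fixed. Then, with probability tending to one as $m\to\infty$,
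\begin{equation}\label{kashin}
\|\Gamma x\|_1\ge cm|x|\quad\text{for all }x\in\R^d .
\end{equation}

For types (ii) and (iii), Eqs.~(\ref{rank}) and~(\ref{acbound}) give $\limsup2D/N<1$. Apply Eq.~(\ref{kashin}), for each $a\ge2$, to the $N\times2D$ matrix with rows $(\xi_{i1},-\xi_{ia})$. For type (i), all $y_a$ coincide and $\beta<\lfloor s/2\rfloor$. Apply it to the $\lfloor s/2\rfloor N\times D$ matrix with rows $\xi_{i,2j-1}-\xi_{i,2j}$.

In each case the sum in Eq.~(\ref{slack}) is at least $cN|y|$. So $\Phi>0$ on $V\setminus\{0\}$, and Lemma~\ref{dyn} applies. The events used depend on the law only through $V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{window}]
Here $\beta=\alpha$ for $\epsilon=0$ and $\beta=s\alpha$ for $\epsilon>0$, which gives the statements on stability.

In (b), with $\epsilon>0$, the velocity $y=-Mg^*$ has $\Phi(y)=-g^*\cdot Mg^*<0$. Since $\alpha<\alpha_c(s)$, the preceding proof for type (i) shows that $\Phi\ge0$ whenever $y_1=\dots=y_s$. So the $y_a$ are not all equal, and the separation grows linearly.

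The $g_a^*$ have equal means. The mean square of $g^*\cdot v$ over independent uniform signals is therefore at least $|g^*|^2/D\ge cN$.

For $s=2$, let $\Gamma$ have rows $(\xi_{i1},-\xi_{i2})$. As $2\alpha<1$, Eq.~(\ref{kashin}) holds, and also $|\Gamma y|\le C\sqrt N|y|$. By the Cauchy--Schwarz inequality, $\Gamma y$ has at least $cN$ nonzero entries. For these agents $\Omega_{i1}-\Omega_{i2}$ diverges linearly.
\end{proof}

\section{Payoff Space Analysis}

We now take the step payoff and construct trajectories which leave every bounded region. In this section $\E$ and $\Prob$ refer to the strategies and rankings, at a fixed state and signal vector. We often omit the index of the agent.

\subsection{Three or more channels}

We prove Theorem~\ref{three}. An agent's decision is one of finitely many functions of its strategies and ranking. By Hoeffding's inequality, with probability at least $1-Ce^{-cN}$ we have $\sgn A=\sgn\E A$ at all states and signal vectors for which $\E A\ne0$. We work on this event.

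If $k_a^\mu>0$, then $\E\,\pi_a\xi_a^\mu>0$. Indeed, changing $\xi_a^\mu$ from $-1$ to $+1$ raises only $\Omega_a$. The change is decisive for an agent which ranks $a$ first and has all other entries equal to $+1$, because $\sum_\mu k_a^\mu$ is the same for all $a$. The case $k_a^\mu<0$ is symmetric.

Thus the matched signal $\mu$ moves the entries $k_a^\mu$ towards zero whenever they share a strict sign. It follows that matched signals lead from any state to an attractor, and that $0$ lies in one.

Our errors involve only two signals, called $0$ and $1$. The entries of the other signals then agree across channels, and matched signals can reset them to zero. We describe a state in which they vanish by $(m;d)$, where
\[
m=k_a^0+k_a^1,\qquad d_a=k_a^0-k_a^1 .
\]
These numbers have a common parity. The payoffs $\Omega_a$ are independent, and uniform on the lists $(m,-m,d_a,-d_a)$.

Put $\sigma_a=1$ if $\mu_a=0$, and $\sigma_a=-1$ if $\mu_a=1$. One step subtracts $(1;\sigma)\sgn A$ from $(m;d)$, and
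\begin{equation}\label{weights}
\E A/N=w_0\sgn m+\sum_{a\ge1}\sigma_aw_a\sgn d_a .
\end{equation}
Here $w_a\ge0$ is the probability of using the nonconstant strategy of payoff $|d_a|$ on channel $a$, minus that of using its opposite. Similarly $w_0$ refers to the constant strategies on all channels, and $w_0>0$ if $m\ne0$. We need four properties.

(W1) For $a\ge1$, $w_a\le1/4$. If $|d_1|$ exceeds $|m|$ and all other $|d_a|$, then $w_1=1/4$ and $w_a<1/4$ for $a\ge2$.

(W2) If $|d_2|,|d_3|>|m|$, then $\sum_{a\ge2}w_a\ge5/16$. To see this, consider the channels $a\ge2$ with $|d_a|>|m|$. One of them is used with payoff $|d_a|$ with probability at least $\frac34\cdot\frac7{16}$. One of them is used with payoff $-|d_a|$ with probability at most $4^{-s}\le\frac1{64}$.

(W3) If $|m|=|d_a|=1$ and $|d_1|\ge3$, then $w_a<1/8$. Indeed, generate the ranking by independent uniform priorities in $[0,1]$. Channel $a$ must beat channel $1$ and at least one more, so
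\[
w_a\le\frac14\int_0^1\Big(\frac12+\frac t4\Big)\Big(\frac12+\frac t2\Big)dt=\frac{23}{192}.
\]

(W4) For odd $m$, the total $w=\sum_{a\ge0}w_a$ equals $\E\sgn\max_a\Omega_a=1-2^{1-s}\ge3/4$. If $|m|$ and all $|d_a|$ equal $1$, then $w_a=w/2s$ for $a\ge1$, by symmetry.

{\it Errors.} Let $|m|=1$, and let $U$ be a set of channels of total weight less than $w/2$. Choose $\sigma_a=-\sgn(md_a)$ on $U$ and $\sigma_a=\sgn(md_a)$ elsewhere. By Eq.~(\ref{weights}), $\sgn A=\sgn m$. So $|d_a|$ rises by one on $U$ and falls by one elsewhere, and $m$ becomes $0$. By (W1), (W3) and (W4), this gives all the transitions in Table~\ref{chain}.

\begin{table}[ht]
\begin{tabular}{|c|c|c|c|}
\hline
Row & $d$ before ($|m|=1$) & $U$ & $d$ after ($m=0$)\\\hline
1 & $(1,1,1,\dots,1)$ & $1$ & $(2,0,0,\dots,0)$\\
2 & $(1,-1,-1,\dots,-1)$ & $1,2$ & $(2,-2,0,\dots,0)$\\
3 & $(3,-1,1,\dots,1)$ & $1,2$ & $(4,-2,0,\dots,0)$\\
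$Q_\ell$ & $(\ell,-3,-1,\dots,-1)$ & $1,3$ & $(\ell{+}1,-2,-2,0,\dots,0)$\\
$P_\ell$ & $(\ell,-1,-1,1,\dots,1)$ & $1,2$ & $(\ell{+}1,-2,0,\dots,0)$\\\hline
\end{tabular}
\caption{\label{chain} Transitions caused by single errors, for odd $\ell\ge3$. In the order $1,2,3,Q_3,P_5,Q_5,P_7,\dots$, each outcome has the separation of the next row.}
\end{table}

{\it Relaxation.} Put $G=\sum_{a\ge1}w_a\sgn d_a$. The two matched signals give $\E A/N=w_0\sgn m\pm G$, and they shift all $d_a$ equally. If $m\neq0$, one of them lowers $|m|$ and, when $G\ne0$, shifts $d$ against the sign of $G$. If $m=0$ and $G\ne0$, both shift $d$ against the sign of $G$.

Call $d$ {\it central} if, among states with $|m|\le1$, we have $G>0$ at every positive shift of $d$ and $G<0$ at every negative shift. We can first reduce $|m|$ and then follow the sign of $-G$. Hence every attractor with the separation of a central $d$ contains a state $(m;d)$ with $|m|\le1$.

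The vectors in rows $2$, $Q_\ell$ and $P_\ell$ are central. After a positive shift, $d_1$ is strictly the largest in modulus and at most one entry is negative, so $G>0$ by (W1). After a negative shift, $d_2,d_3\le-2$ and $d_a\le0$ for all $a\ge2$, so $G\le\frac14-\frac5{16}$ by (W2).

The vector $(2,-2,0,\dots,0)$ is also central, by (W1) and symmetry. An attractor containing it also contains its shift by $+1$ or by $-1$. The former is row $3$. The latter becomes row $3$ on exchanging the names of channels $1,2$ and of signals $0,1$. Likewise the attractor of $0$ contains row $1$, up to the names of the signals.

Every row of the infinite sequence in Table~\ref{chain} therefore lies in an accessible attractor. Their separations are unbounded, so there are infinitely many.

Finally, let $s=3$, $D=2$ and $\ell\ge5$. At $P_\ell$, (W1), (W3) and (W4) give $0<G\le1/4<w_0$. Both matched signals thus take $m$ to $0$, and the next step restores $d$. The attractor consists of $(\pm1;d)$ and $(0;d\pm(1,1,1))$, which form a unit square in $(k_1^0,k_1^1)$. So the response to each signal alternates. This proves Theorem~\ref{three}.

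\subsection{Two channels}

We prove Theorem~\ref{two}. Signals which are never shown have no effect. We may therefore take $D=3b$ with $b=\lceil C_0\log N\rceil$, where $C_0$ is a large constant. Divide the signals into three clusters of size $b$, labelled by $\chi_\mu=-1,0,1$.

Regard $p_\mu=k_1^\mu$ and $q_\mu=-k_2^\mu$ as the heights of $2D$ piles, whose sum is zero. The separation is $x_\mu=p_\mu+q_\mu$. The signal vector $(\mu,\nu)$ moves one unit from $p_\mu$ to $q_\nu$ if $A>0$, and in the other direction if $A<0$.

A signal $\mu$ is {\it balanced} if $|p_\mu-q_\mu|\le1$, and a state is balanced if all signals are. A state is {\it tame} if, for some integer $R\ge0$, both piles of every $\mu$ are within $D$ of $R\chi_\mu$. All states used below are tame.

We have $\Omega_1-\Omega_2=p\cdot\xi_1+q\cdot\xi_2$. For the signal vector $(\mu,\nu)$, let $Y$ be this sum without the two active piles, and put $\kappa=p_\mu-q_\nu$. An agent with $\xi_1^\mu=\xi_2^\nu$ plays that value. An agent with $\xi_1^\mu=-\xi_2^\nu=\sigma$ plays $\sigma\sgn(\sigma\kappa+Y)$, with its ranking deciding a zero. Hence, for $\kappa\ne0$,
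\begin{equation}\label{gap}
\sgn(\kappa)\,\E A\ge\tfrac14N\,\Prob(|Y|\le|\kappa|).
\end{equation}

\begin{lemma}\label{down}
W.h.p.\ the following holds in all tame states. Suppose $\kappa\neq0$, and all signals are balanced outside a set $E$ of at most three signals containing $\mu,\nu$. Suppose that some signed sum of all the inactive piles of $E$ has modulus at most $|\kappa|$. Then the unit moves from the higher active pile to the lower.
\end{lemma}

\begin{proof}
The inactive piles of $E$ contribute this signed sum $y_0$ to $Y$ with probability at least $1/16$. Restrict all vectors to the signals outside $E$, put $f=q-p$, and let $t\in\{0,1\}$ be the parity of the number of nonzero entries of $f$. Since the piles sum to zero, $y_0+t\equiv\kappa\pmod2$. Therefore $|y_0+t|\le|\kappa|$.

The rest of $Y$ is $p\cdot(\xi_1+\xi_2)+f\cdot\xi_2$. By independence and symmetry, it equals $t$ with probability at least
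\[
\sum_u\Prob(p\cdot\xi_2=u,\ f\cdot\xi_2=t)^2 .
\]
In a tame state $p\cdot\xi_2$ takes $O(D^3)$ values, and $\Prob(f\cdot\xi_2=t)\ge cD^{-1/2}$. By the Cauchy--Schwarz inequality and Eq.~(\ref{gap}), $\sgn(\kappa)\,\E A\ge cND^{-4}$.

An agent's choice is a linear threshold function of its $2D+1$ random bits, and there are $2^{O(D^2)}$ such functions. By Hoeffding's inequality, the probability of any failure is at most $2^{O(D^2)}e^{-cND^{-8}}\to0$.
\end{proof}

In a balanced state, Lemma~\ref{down} lets us exchange the two piles of any signal. If $\mu\ne\nu$ and $x_\mu\ge x_\nu$, arrange $p_\mu=\lceil x_\mu/2\rceil$ and $q_\nu=\lfloor x_\nu/2\rfloor$. Then $|q_\mu-p_\nu|\le\kappa$. So one unit of $x$ can be moved from $\mu$ to $\nu$ when $x_\mu>x_\nu$. When $x_\mu=x_\nu$, one unit moves in one of the two directions. In both cases the state stays balanced. These are the moves of greedy edge orientation~\cite{Aj}, and the next proof uses a form of chip-firing on a line~\cite{An}.

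\begin{lemma}\label{arrange}
On any set of $j$ signals, these moves can change $x$ into any integer vector with the same sum whose entries are within $(j-2)/8$ of their mean. On the way, the entries stay in their initial range or within $j$ of the mean.
\end{lemma}

\begin{proof}
First level the entries until they differ by at most one. Entries which differ by one can be exchanged. So the levelled vector can be permuted at will, and three equal entries $u$ can be changed to $u-1,u,u+1$ in any prescribed order.

Repeat this last operation for as long as possible. The occupied values always form an interval, and the sum of squares increases. We therefore end at values $u_1\ge\dots\ge u_j$ of which no three are equal, with any labelling we wish. Since $u_i-u_{i'}\ge(i'-i-1)/2$ for $i<i'$,
\[
\sum_{i\le h}(u_i-\bar u)=\frac1j\sum_{i\le h<i'}(u_i-u_{i'})\ge\min(h,j-h)\frac{j-2}8 .
\]
The partial sums of $u$ thus dominate those of the target, arranged in decreasing order. Take the first entry which is below its target, and give it a unit from the last earlier entry which is above its target. This move is downhill and preserves the domination. Repeating it reaches the target.
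\end{proof}

Put $r=\lfloor b/20\rfloor$. Lemma~\ref{arrange}, applied to all signals, leads from $0$ to the balanced state $x=2R\chi$ with $R=2r$.

Now let $R\ge2r$ be arbitrary, and write $e=x-2R\chi$. Suppose that the state is balanced and tame, and that the mean of $e$ on each cluster lies in $[-2,2]$. We show how to move one unit {\it uphill}, from cluster $-1$ to cluster $0$ or from cluster $0$ to cluster $1$. Take $\mu$ in the lower cluster and $\nu$ in the upper one, and measure heights from $R\chi_\mu$.

{\it Step 1.} By Lemma~\ref{arrange}, make $e_\mu=2r$ and $e_\nu=-2r$, with the other entries levelled within each cluster. Their moduli are then at most $3$. Arrange that $p\le q$ for every signal. Now $p_\mu=q_\mu=r$ and $p_\nu=q_\nu=R-r$.

{\it Step 2.} Suppose $q_\mu=t$ and $p_\nu=R-t$, with $4\le t\le r$. Take a signal $\theta$ of the lower cluster which has not yet been used in this step. Then
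\[
0\le p_\mu+q_\nu-p_\nu-q_\theta=t-q_\theta\le q_\mu-p_\theta .
\]
Lemma~\ref{down} moves a unit from $q_\mu$ to $p_\theta$. Next take an unused $\theta'$ of the upper cluster. Then
\[
0\le p_{\theta'}-q_\nu-p_\mu+q_\mu=p_{\theta'}-R+t-1\le q_{\theta'}-p_\nu .
\]
Lemma~\ref{down} moves a unit from $q_{\theta'}$ to $p_\nu$. Both $\theta$ and $\theta'$ stay balanced. Continue until $t=3$.

{\it Step 3.} Every pile except $p_\mu$ and $q_\nu$ is now within $3$ of the level of its cluster. For the signal vector $(\mu,\nu)$ we have $|\kappa|=R-2r$ and $Y=RQ+Y'$, where
\[
Q=\sum_{\theta\ne\mu}\chi_\theta\xi_1^\theta+\sum_{\theta\ne\nu}\chi_\theta\xi_2^\theta ,
\]
and $Y'$ is a signed sum with coefficients of modulus at most $3$. The sum $Q$ has $4b-1$ nonzero terms, so $|Q|\ge1$.

The coefficients of $Y'$ can be fixed in advance from $\mu$, $\nu$ and the three cluster sums of $e$. This leaves $O(D^5)$ possibilities, none depending on $R$. For each, $\Prob(|Y'|\ge2r)\le2e^{-r^2/(9D)}$. If $C_0$ is large, then w.h.p.\ $|Y'|<2r$ for all agents and all possibilities. In that case $\sgn(\sigma\kappa+Y)=\sgn Q$, so
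\begin{equation}\label{star}
A=\sum_{i:Q_i>0}\xi_{i1}^\mu+\sum_{i:Q_i<0}\xi_{i2}^\nu .
\end{equation}
This depends on $\mu$ and $\nu$, but not on $R$ or $e$.

W.h.p.\ some choice of $\mu,\nu$ makes it positive. One of the two signals lies in cluster $0$. Let that one vary, and fix the other. Then $Q$ does not change, and it is independent of the entries summed in Eq.~(\ref{star}). For any fixed number $L$ of choices, the $L$ varying sums and the one fixed sum, divided by $\sqrt{N/2}$, converge to independent standard Gaussians. The probability that all $L$ choices fail thus tends to $1/(L+1)$, and $L$ is arbitrary.

We fix such a choice for each of the two pairs of clusters. The signal vector $(\mu,\nu)$ then moves a unit from $p_\mu$ to $q_\nu$.

{\it Step 4.} Repeatedly show the matched signal $\mu$ or $\nu$, whichever has the larger $|p-q|$. By Lemma~\ref{down} with $E=\{\mu,\nu\}$, this restores a balanced state.

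Starting from $e=0$, make the two uphill transfers alternately, $2b$ times each. The cluster means of $e$ stay in $[-2,2]$, and a final levelling gives $e=2\chi$. We have thus replaced $R$ by $R+1$. The events used hold for all $R$ at once, so the construction can be repeated indefinitely. This proves Theorem~\ref{two}.

\section{Conclusion}

We have examined how far antipersistence protects a competing population against mismatched signals. For the linear payoff, the agents must cancel their response to every signal vector that can occur, however rarely. Their capacity is $\alpha_c(s)N$ independent conditions, and allowing all errors multiplies the number of conditions by $s$. The stable phase therefore splits into a part which tolerates every error rate and a part which tolerates none.

For the step payoff, our results do not contradict the four attractors found for $s=D=2$, but they show that antipersistence alone cannot explain their finite number. With one more channel, single errors link infinitely many perfectly antipersistent attractors.

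Two questions remain open. First, we have proved the sharp boundary of stability only for the linear payoff. Theorems~\ref{three} and~\ref{two} say which states can be reached, and not how often they are visited. Second, for the step payoff with two channels and general $D$, we have not decided whether finiteness holds when the system relaxes completely between errors, or when $N\to\infty$ at fixed $D$.

\end{document}
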